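# SMOOTH EXACT AUXILIARY FUNCTIONS IN CONSTRAINED GLOBAL OPTIMIZATION: EXISTENCE WITHOUT SADDLE POINTS AND AN INTEGRAL TEST FOR GROWTH

Claude

*Autonomous unpublished manuscript*

An auxiliary function $\varphi(f(x)-\eta,\psi(g(x)))$ is exact if its global minimizers are precisely the solutions of the constrained problem. Evtushenko, Rubinov and Zhadan proved exactness from a generalized saddle point and a finite polar of $\psi$. We assume only that the optimal value is lower semicontinuous with respect to the constraint violation $\psi(g)$. We construct an infinitely differentiable $\varphi$ which gives exactness for all $\eta$ outside a set of arbitrarily small measure. The assumption is necessary if the feasible values of $f$ fill an interval beginning at the optimal value. For compact problems with continuous data definable in $\mathbb R_{\rm an,exp}$, one infinitely differentiable function of $(f-\eta,g)$ serves all problems, each outside a set of $\eta$ of finite measure. Under nondegeneracy assumptions and two-sided concave bounds on the perturbation function, an integral test determines the growth that smooth exterior auxiliary functions can have on a set of parameters of positive measure.

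*Keywords:* Constrained optimization; Exact auxiliary function; Smooth penalty function; Perturbation function; Nowhere dense set

## 1 INTRODUCTION

Let $X$ be a metric space, $f:X\to\mathbb R$ and $g=(g^1,\dots,g^m):X\to\mathbb R^m$. We study the problem

$$P(f,g):\qquad f(x)\to\min\quad\text{subject to}\quad x\in X,\ \ g(x)\le 0 .$$

Its feasible set, optimal value and solution set are denoted by $X_0$, $\rho$ and $X_*$. Throughout, $X_*\neq\emptyset$, and a set $Y$ with $X_0\subseteq Y\subseteq X$ is fixed. A function

$$M(x,\eta)=\varphi(f(x)-\eta,\psi(g(x)))\tag{1}$$

is called an *exact auxiliary* (EA) function on $Y\times H$ if $\operatorname{Argmin}_{x\in Y}M(x,\eta)=X_*$ for every $\eta\in H\subseteq\mathbb R$. The inner convolution function $\psi$ will be *strictly exterior*, that is, zero on $\mathbb R^m_-$ and positive elsewhere.

EA functions were introduced by Evtushenko and Zhadan [9]. Our starting point is Theorem 4.1 of Evtushenko, Rubinov and Zhadan [8]. It assumes that a generalized Lagrange function has a saddle point, and that a generalized polar of $\psi$ has a finite positive value $c$ at the corresponding multiplier. These assumptions imply

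$$\rho\le f(x)+c\,\psi(g(x))\qquad(x\in Y),\tag{2}$$

from which a test for the outer function $\varphi$ is derived. Thus the theorem applies only when the ordinary penalty function built from the same $\psi$ is already exact. Inequality (2) fails for every differentiable $\psi$ even in the problem of minimizing $-x$ subject to $x\le0$ on $[-1,1]$.

Inequality (2) is a global form of calmness. Its role in exact penalization is described by Burke [3], Dolgopolik [4] and, recently, Peng, Kasimbeyli, Flores-Bazán and Yao [16]. Nonlinear penalties were studied through the perturbation function by Rubinov and Yang [17], and monotone transformations of the objective were used in [18] to reduce the penalty parameter. Exactness criteria for penalties with an objective parameter such as $\eta$ are given in [14]. The general localization theory of [5] explicitly leaves such functions aside. For compact subanalytic problems, calmness can be avoided by taking a fractional power of the violation [13]. The power depends on the problem, and the resulting function is nonsmooth.

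Bertsekas [2] showed that ordinary exact penalties are nondifferentiable except in degenerate cases. The familiar ways around this use additional information or variables. Fletcher's function [10] involves derivatives of the data and needs a constraint qualification. The function of Huyer and Neumaier [11] has an extra variable and is smooth where that variable is positive, whereas it equals zero at solutions. Morrison's least squares function [15] is smooth, but its exactness relies on the choice $\eta=\rho$.

Our aim is to determine when, for a given $\psi$, an outer function providing exactness exists, and how smooth it can be. We use functions

$$M(x,\eta)=\theta(f(x)-\eta)+\psi(g(x)),\tag{3}$$

where $\theta$ is strictly increasing and $\theta'$ vanishes on a nowhere dense set whose complement has small measure. The form (3), and the idea of making $\theta'(\rho-\eta)$ small, are present in the examples of [8, 9]. The new point is that $\theta$ can be made flat at $\rho-\eta$ for most $\eta$ without knowing $\rho$.

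In this way (2) is replaced by lower semicontinuity of the optimal value, and $\theta$ is infinitely differentiable. The function $\psi$ may be the quadratic penalty or a $C^\infty$ function. The new hypothesis cannot be weakened when $f(X_0)$ contains an interval $[\rho,\rho+t_0]$. The price of smoothness is that the set of exact parameters we obtain contains no interval. For the same problems, if the constraints matter to first order, this is unavoidable for increasing exterior functions of class $C^1$. Our results concern existence and sharp limits, and no numerical advantage is claimed.

The paper is arranged in the following way. Section 2 gives an exactness test and constructs $\theta$. Section 3 contains the existence criterion and describes the possible sets $H$. Section 4 gives one function for all compact continuous definable problems, including polynomial problems on a box. Section 5 relates smoothness to growth away from $X_*$, for perturbation functions with concave bounds.

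## 2 AUXILIARY FUNCTIONS WITH ADDITIVE OUTER CONVOLUTION FUNCTION

This section reduces the exactness of (3) to an inequality for $\theta$ and constructs functions satisfying it. "Increasing" means nondecreasing in each variable, $|A|$ is the Lebesgue measure of $A$, and $t_+=\max\{t,0\}$. Put $r(x)=\max_i(g^i(x))_+$ and

$$\begin{aligned}\mu(t)&=\inf\{\psi(g(x)):x\in Y,\ f(x)\le\rho-t\}&&(t>0),\\ D(w)&=\sup\{\rho-f(x):x\in Y,\ r(x)\le w\}&&(w\ge0),\end{aligned}\tag{4}$$

where $\inf\emptyset=+\infty$. Both functions are increasing and nonnegative, and $\rho-D$ is the usual perturbation function. Our basic inner functions are

$$\psi_s(v)=\sum_{i=1}^m(v^i)_+^s\quad(s>1),\qquad\psi_\infty(v)=\sum_{i:\,v^i>0}\exp(-1/v^i).$$

Note that $\psi_\infty\in C^\infty(\mathbb R^m)$.

**Definition 2.1.** The problem $P(f,g)$ is *$\psi$-stable* on $Y$ if $\mu(t)>0$ for all $t>0$.

Equivalently, $\liminf f(x_j)\ge\rho$ whenever $x_j\in Y$ and $\psi(g(x_j))\to0$. For $\psi_s$ and $\psi_\infty$ this means that $D(w)\to0$ as $w\downarrow0$, the standard condition for a zero duality gap [17]. It holds if $Y$ is compact and $f,g^1,\dots,g^m$ are lower semicontinuous. Indeed, a cluster point of a sequence with $r(x_j)\to0$ and $f(x_j)\le\rho-t$ would be feasible with value below $\rho$. By comparison, (2) requires $\mu(t)\ge t/c$.

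The following test is the usual perturbation function argument (cf. [17]).

**Proposition 2.1.** *Let $\varphi$ be increasing and $b=\rho-\eta$. Suppose that*

$$\varphi(b+t,0)>\varphi(b,0),\qquad\varphi(b,t)>\varphi(b,0),\qquad\varphi(b-t,\mu(t))>\varphi(b,0)\tag{5}$$

*for all $t>0$, the last inequality being required only if $\mu(t)<+\infty$. Then (1) is EA on $Y\times\{\eta\}$. In particular, (3) is EA on $Y\times\{\eta\}$ if $\theta$ is strictly increasing and*

$$\theta(b)-\theta(b-t)<\mu(t)\qquad(t>0).\tag{6}$$

*Proof.* On $X_*$ we have $M=\varphi(b,0)$. Let $x\in Y\setminus X_*$. If $f(x)>\rho$, the first inequality gives $M(x,\eta)>\varphi(b,0)$. If $f(x)=\rho$, then $x$ is infeasible and the second applies. If $f(x)=\rho-t$ with $t>0$, then $\psi(g(x))\ge\mu(t)$ and the third applies. $\square$

**Remark 2.1.** The test in [8, Theorem 4.1] is that $\varphi(u,(b-u)_+/c)>\varphi(b,0)$ for all $u\ne b$. Together with $\mu(t)\ge t/c$ and $\varphi(b,t)\ge\varphi(b-ct,t)$, it implies (5). So that theorem is contained in Proposition 2.1.

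Fix $S\in C^\infty(\mathbb R)$ which equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing on $[0,1]$. For an interval $I=[a,a+\ell]$ with $\ell>0$, put $S_I(u)=S((u-a)/\ell)$.

**Proposition 2.2.** *Let $E\subset\mathbb R$ be nonempty, closed and nowhere dense, and let $\sigma_n:(0,\infty)\to(0,\infty)$, $n\ge1$, be increasing. There exist a strictly increasing $\theta\in C^\infty(\mathbb R)$ and compact sets $K_n\subset\mathbb R\setminus E$, with $K_1=\emptyset$, such that*

$$\theta(b)-\theta(b-t)\le\tfrac12\sigma_n(t),\qquad\theta'(b\pm t)\le\tfrac12\sigma_n(t)\tag{7}$$

*whenever $b\in E$, $t>0$ and $[b-t,b+t]\cap K_n=\emptyset$.*

*Proof.* Enumerate as $I_1,I_2,\dots$ the nondegenerate compact intervals with rational endpoints which miss $E$. Put $d_j=\operatorname{dist}(I_j,E)>0$, and choose $\varepsilon_j>0$ so that

$$\varepsilon_j\max_{0\le i\le j}\ \sup_u|S_{I_j}^{(i)}(u)|\le2^{-j-1}\min\{1,\sigma_1(d_j),\dots,\sigma_j(d_j)\}.$$

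Let $\theta=\sum_j\varepsilon_jS_{I_j}$ and $K_n=\bigcup_{j<n}I_j$. The series and all its termwise derivatives converge uniformly, so $\theta\in C^\infty$. Every open interval contains some $I_j$, so $\theta$ is strictly increasing.

The $j$th term contributes to a left-hand side in (7) only if $I_j$ meets $[b-t,b+t]$. In that case $j\ge n$ and $d_j\le t$, so the contribution is at most $2^{-j-1}\sigma_n(t)$. Summation gives (7). $\square$

**Example 2.1.** For $0<\delta\le1$ the set

$$E_\delta=\mathbb R\setminus\bigcup_{p\in\mathbb Z}\ \bigcup_{q=1}^\infty\Big(\frac pq,\ \frac pq+\delta\,2^{-|p|-q-2}\Big)\tag{8}$$

is closed and nowhere dense, and $|\mathbb R\setminus E_\delta|<\delta$.

## 3 SMOOTH EXACT AUXILIARY FUNCTIONS

We now give the existence criterion. The converse statements use the following nondegeneracy property.

**Definition 3.1.** The problem has property **(B)** if $f(X_0)\supseteq[\rho,\rho+t_0]$ for some $t_0>0$.

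This holds if $f$ is continuous and nonconstant on a connected subset of $X_0$ containing a solution.

**Theorem 3.1.** *Let $\psi$ be strictly exterior. Consider the assertions:*

1. *$P(f,g)$ is $\psi$-stable on $Y$.*
2. *For every nonempty closed nowhere dense $E\subset\mathbb R$ there is a strictly increasing $\theta\in C^\infty(\mathbb R)$ such that (3) is EA on $Y\times(\rho-E)$.*
3. *There are a continuous increasing $\varphi:\mathbb R^2\to\mathbb R$ and a bounded infinite set $H$ such that (1) is EA on $Y\times H$.*

*Then $1\Rightarrow2\Rightarrow3$, and $\theta$ depends only on $E$ and on a positive increasing minorant of $\mu$. Under property* **(B)** *the three assertions are equivalent.*

*Proof.* Assume 1, and let $\sigma_1\le\mu$ be positive, finite and increasing, for example $\sigma_1=\min\{1,\mu\}$. Apply Proposition 2.2 with all $\sigma_n=\sigma_1$. Since $K_1=\emptyset$, (7) gives (6) for every $b\in E$. This proves 2. To deduce 3 from 2, take for $E$ the Cantor set and put $\varphi(u,w)=\theta(u)+w$.

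Now assume 3 and **(B)**. Put $\theta(u)=\varphi(u,0)$ and $U=\rho-H$. At feasible points $M(x,\eta)=\theta(f(x)-\eta)$. Hence exactness, **(B)** and monotonicity give

$$\theta(u)>\theta(a)\qquad(a\in U,\ u>a).\tag{9}$$

Suppose that $\mu(d)=0$ for some $d>0$. Choose $x_j\in Y$ with $f(x_j)\le\rho-d$ and $\psi(g(x_j))\to0$. For every $b\in U$,

$$\theta(b)\le M(x_j,\rho-b)\le\varphi(b-d,\psi(g(x_j)))\to\theta(b-d).$$

The bounded infinite set $U$ contains points $a,b$ with $a<b<a+d$. Then $\theta(b)\le\theta(b-d)\le\theta(a)$, which contradicts (9). $\square$

Taking $E=E_\delta$ gives the following statement.

**Corollary 3.1.** *Let $Y$ be compact, let $f,g^1,\dots,g^m$ be lower semicontinuous, and let $\psi=\psi_2$ or $\psi=\psi_\infty$. For every $\delta>0$ there is a strictly increasing $\theta\in C^\infty(\mathbb R)$ such that (3) is EA on $Y\times H$ with $|\mathbb R\setminus H|<\delta$.*

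We next show that the restriction to nowhere dense sets is not caused by the additive form. Call $h:\mathbb R^{1+m}\to\mathbb R$ an *exterior separation function* if it is continuous, increasing, and $h(u,v)=h(u,0)$ for all $v\le0$. Put

$$M_h(x,\eta)=h(f(x)-\eta,g(x)),\qquad\theta(u)=h(u,0),\qquad\tilde h(u,w)=h(u,(w,\dots,w)).$$

Exactness of $M_h$ is defined as for (1). The functions $\theta(u)+\psi_s(v)$ and $\theta(u)+\psi_\infty(v)$, with $\theta$ continuous and increasing, are of this type.

**Proposition 3.1.** *Let $h$ be an exterior separation function, and let $M_h$ be EA on $Y\times\{\rho-b\}$. For $w>0$ and every real $t\le D(w)$,*

$$\theta(b)-\theta(b-t)\le\tilde h(b-t,w)-\tilde h(b-t,0).\tag{10}$$

*Proof.* If $t<D(w)$, there is $x\in Y$ with $r(x)\le w$ and $f(x)\le\rho-t$. Then $\theta(b)\le M_h(x,\rho-b)\le\tilde h(b-t,w)$, which is (10). The case $t=D(w)$ follows by continuity. $\square$

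**Theorem 3.2.** *Assume* **(B)** *and $\limsup_{w\downarrow0}D(w)/w>0$. If $h\in C^1$ is an exterior separation function and $M_h$ is EA on $Y\times H$, then $H$ is nowhere dense.*

*Proof.* The function $\tilde h(u,\cdot)$ is constant on $(-\infty,0]$. Hence the continuous derivative $\partial\tilde h/\partial w$ vanishes at $w=0$. Choose $c>0$ and $w_j\downarrow0$ with $D(w_j)\ge cw_j$. For $b\in U=\rho-H$, (10) gives

$$0\le\theta(b)-\theta(b-cw_j)=o(w_j).$$

So $\theta'=0$ on $U$, and therefore on its closure. If this closure contained an open interval, $\theta$ would be constant there. This contradicts (9), which holds for $M_h$ for the same reason as before. $\square$

Suppose that the problem satisfies the assumptions of Theorem 3.2 and that $D(w)\to0$ as $w\downarrow0$. Then a set $H$ admits a $C^1$ exterior separation function giving exactness if and only if it is nowhere dense, and in that case it admits a $C^\infty$ one.

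## 4 A UNIVERSAL AUXILIARY FUNCTION

In Theorem 3.1 the function $\theta$ depends on a minorant of $\mu$. Here we remove this dependence for a broad class of problems. "Definable" means definable in the structure $\mathbb R_{\rm an,exp}$. Semialgebraic functions, real analytic functions restricted to compact boxes, and $\psi_\infty$ are definable.

We use the following facts from [6, 7].

- Definability is preserved by first-order formulas, in particular by compositions, infima and derivatives.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function of $t>0$ is of class $C^2$ for small $t$, and each of its first two derivatives has constant sign (possibly zero) there.
- A definable subset of $\mathbb R^2$ with finite vertical sections is, over some interval $(0,w_0)$, a finite union of graphs of definable functions.
- Every definable function of one variable is eventually bounded by an iterate $\exp_n$ of the exponential.

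Put

$$\sigma_n(t)=1/\exp_n(1/t).\tag{11}$$

By the last fact, every positive definable function of $t>0$ is at least $\sigma_n(t)$ for some $n$ and all small $t$. The functions $\sigma_n$ increase in $t$ and decrease to zero uniformly as $n\to\infty$.

We say that $\rho$ is *not a Liouville number* if there are $c,d>0$ such that

$$|\rho-p/q|\ge cq^{-d}\quad\text{for all integers }p\text{ and }q\ge1\text{ with }p/q\neq\rho.\tag{12}$$

This holds for almost all real numbers and, by Liouville's theorem, for all algebraic ones.

**Theorem 4.1.** *There is a strictly increasing $\theta\in C^\infty(\mathbb R)$ with the following property. Let $Y$ be a compact definable subset of a Euclidean space, let $f$ and $g$ be continuous and definable on $Y$, and put*

$$M(x,\eta)=\theta(f(x)-\eta)+\psi_\infty(g(x)).$$

*Then:*

1. *$M$ is EA on $Y\times H$ for a set $H$ whose complement has finite measure.*
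2. *If $\rho$ is not a Liouville number, $H$ contains all but finitely many integers.*
3. *There is $w_0>0$ such that, for all $\eta$ outside a set of finite measure, the local minimizers of $M(\cdot,\eta)$ on $Y$ satisfying $\psi_\infty(g(x))<w_0$ are precisely the local minimizers of $f$ on $X_0$.*

*Proof.* Apply Proposition 2.2 to the set $E=E_1$ of (8) and the functions (11). Write $\Phi=\psi_\infty\circ g$.

1\. By compactness the problem is $\psi_\infty$-stable. Thus $\min\{1,\mu\}$ is positive, increasing and definable, and $\mu\ge\sigma_n$ near zero for some $n$. After increasing $n$, we have $\mu\ge\sigma_n$ on $(0,\infty)$.

Let $T=\max_Y(\rho-f)$, so that $\mu(t)=+\infty$ for $t>T$. Let $H$ consist of those $\eta$ for which $b=\rho-\eta$ lies in $E$ and $[b-T,b+T]$ misses $K_n$. For such $\eta$, (7) implies (6). The set $H$ differs from $\rho-E$ by a bounded set, so its complement has finite measure.

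2\. Let $\eta$ be an integer with $\rho-\eta\notin E$. For some $p$ and $q$,

$$0<\rho-\frac{p+\eta q}{q}<2^{-|p|-q-2}.$$

By (12), $cq^{-d}<2^{-|p|-q-2}$. Only finitely many pairs $(p,q)$ satisfy this inequality, and each pair admits at most one integer $\eta$.

3\. First observe that a definable function on a definable set takes only finitely many values at its local minimizers. Indeed, each such value is the minimum of the function over the part of its domain in a ball with rational center and radius. The set of these values is therefore countable and definable, hence finite.

For $w\ge0$ let $Z_w$ be the set of local minimum values of $f$ on $\{y\in Y:\Phi(y)\le w\}$. These finite sets form a definable family. Hence, for small $w_0$,

$$Z_w=\{\beta_1(w),\dots,\beta_N(w)\}\qquad(0<w<w_0),$$

where each $\beta_i$ is definable, bounded and $C^1$, and either is constant or has a nonvanishing derivative. Put

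$$\rho_i=\lim_{w\downarrow0}\beta_i(w),\qquad A_i=\{x\in Y:0<\Phi(x)<w_0,\ f(x)=\beta_i(\Phi(x))\}.$$

By the observation above, we can decrease $w_0$ so that $\Phi$ has no local minimizer on any $A_i$.

If $\beta_i$ is nonconstant, then $1/|\beta_i'(w)|$ is a positive definable function of $t=|\beta_i(w)-\rho_i|$. So we can choose $n$ and decrease $w_0$ again to obtain

$$\sigma_n(t)\,|\beta_i'(w)|\le1,\qquad t<\operatorname{dist}(K_n,E)$$

for all such $i$ and all $0<w<w_0$.

Let $\eta$ satisfy $z-\eta\in E$ for every $z$ in the finite set $Z_0\cup\{\rho_1,\dots,\rho_N\}$. This excludes a set of finite measure. By (7), each function $w\mapsto\theta(\beta_i(w)-\eta)+w$ has derivative at least $1/2$ on $(0,w_0)$.

Let $x$ be a local minimizer of $M(\cdot,\eta)$ with $w=\Phi(x)<w_0$. Since $\theta$ is strictly increasing, $x$ locally minimizes $f$ on $\{y\in Y:\Phi(y)\le w\}$. Suppose $w>0$. Then $x\in A_i$ for some $i$, and there are points $y\in A_i$ arbitrarily close to $x$ with $\Phi(y)<w$. They satisfy $M(y,\eta)<M(x,\eta)$, a contradiction. So $w=0$, and $x$ locally minimizes $f$ on $X_0$.

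Conversely, let $x$ minimize $f$ on $X_0\cap B$, where $B$ is a closed ball centered at $x$. Then $b=f(x)-\eta\in E$. The first paragraph of step 1, applied to the problem restricted to $Y\cap B$, gives an index $n'$ such that $\Phi(y)\ge\sigma_{n'}(t)$ whenever $y\in Y\cap B$ and $t=f(x)-f(y)>0$. If $y$ is close to $x$, then $t<\operatorname{dist}(K_{n'},E)$, and (7) gives $M(y,\eta)>\theta(b)=M(x,\eta)$. If $f(y)\ge f(x)$, then $M(y,\eta)\ge M(x,\eta)$ by monotonicity. $\square$

**Example 4.1.** Let $X=Y$ be a box with rational vertices, and let $f,g^1,\dots,g^m$ be polynomials with rational coefficients. By the Tarski–Seidenberg theorem, $\rho$ is algebraic. Hence the $C^\infty$ function of Theorem 4.1 is exact for all integers $\eta$ of sufficiently large absolute value. No constraint qualification is needed, and $\theta$ is independent of the dimension, the degrees and the coefficients.

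**Remark 4.1.** Some restriction on $\rho$ is necessary in assertion 2. Consider $f(x)=a-x$ and $g(x)=x$ on $X=Y=[-1,1]$. For a fixed $C^1$ exterior separation function $h$ and a fixed $\eta$, Theorem 3.2 shows that exactness holds only for a nowhere dense set of $a$. By Baire's theorem, for any countable family of pairs $(h,\eta)$ there is an $a$ for which none of them is exact.

## 5 GROWTH OF SMOOTH EXACT AUXILIARY FUNCTIONS

The functions constructed so far are very flat near $X_*$. We now determine how much flatness a given degree of smoothness forces.

Let $s>1$, and write $s=k+\nu$ with an integer $k\ge1$ and $0<\nu\le1$. Denote by $\mathrm{Lip}(s)$ the class of $C^k$ functions whose derivatives of order $k$ are locally Hölder continuous with exponent $\nu$. Thus $\psi_s\in\mathrm{Lip}(s)$, and $\mathrm{Lip}(2)$ consists of the functions with locally Lipschitz gradient.

Let $\kappa:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\kappa(0)=0$ and

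$$\max\{w,D(w)\}\le\kappa(w)\qquad(w\ge0).\tag{13}$$

Then $\kappa$ is a strictly increasing bijection. The residual

$$e(x)=\max\{f(x)-\rho,\ \kappa(r(x))\}$$

is nonnegative and vanishes exactly on $X_*$. Let $\gamma:[0,1]\to[0,\infty)$ be increasing, with $\gamma(t)=0$ if and only if $t=0$.

**Definition 5.1.** The function $M_h$ has *growth $\gamma$ at $\eta$* if, for some $c>0$,

$$M_h(x,\eta)\ge h(\rho-\eta,0)+c\,\gamma(\min\{1,e(x)\})\qquad(x\in Y).\tag{14}$$

For an exterior separation function, (14) implies exactness at $\eta$.

**Theorem 5.1.** *Let $s$, $\kappa$ and $\gamma$ be as above, and consider the condition*

$$\int_0^1\frac{\kappa\big(\gamma(t)^{1/s}\big)}{t^2}\,dt<+\infty.\tag{15}$$

1. *Suppose that (15) holds and $0<\delta<1$. There are a closed $1$-periodic set $E$ with $|[0,1]\setminus E|\le\delta$ and a strictly increasing $\theta\in\mathrm{Lip}(s)$ such that $\theta(f(x)-\eta)+\psi_s(g(x))$ has growth $\gamma$ at every $\eta\in\rho-E$. The set $E$, the function $\theta$ and the constant $c$ depend only on $s,\kappa,\gamma,\delta$.*

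2. *Assume* **(B)** *and, for some $c_0>0$,*

$$\max\{w,D(w)\}\ge c_0\kappa(w)\ \text{ for small }w>0,\qquad\limsup_{w\downarrow0}\frac{D(w)}{w^s}=+\infty.\tag{16}$$

*If, for some exterior separation function $h\in\mathrm{Lip}(s)$, the function $M_h$ has growth $\gamma$ at every point of a set of positive measure, then (15) holds.*

*Proof.* Put $G(t)=\kappa(\gamma(t)^{1/s})$ and $\sigma(t)=(\kappa^{-1}(t))^s$. The function $\sigma$ is convex and increasing, $0\le\sigma(t)\le t^s$, and $\sigma(G(t))=\gamma(t)$.

1\. *Construction.* For $n\ge4$ put $\ell_n=G(2^{3-n})$. These numbers are positive and nonincreasing. The integral in (15) over $[2^{3-n},2^{4-n}]$ is at least $2^{n-4}\ell_n$. So we can choose $n_0\ge4$ with

$$3\sum_{n\ge n_0}2^n\ell_n\le\delta .$$

For $n\ge n_0$ call the intervals $[j2^{-n},j2^{-n}+\ell_n]$, $j\in\mathbb Z$, the candidates of level $n$. Candidates of one level are disjoint. Proceeding through the levels in increasing order, retain a candidate if and only if it misses all retained intervals of lower levels. The retained intervals form a disjoint family $\mathcal I$, invariant under integer shifts. Every candidate of level $n$ meets a retained interval of length at least $\ell_n$. Define

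$$E=\{b:\operatorname{dist}(b,I)\ge|I|\ \text{ for all }I\in\mathcal I\},\qquad\theta(u)=\frac14\sum_{I\in\mathcal I}\sigma(|I|)\big(S_I(u)-S_I(0)\big).$$

The set $E$ is closed and $1$-periodic, and $|[0,1]\setminus E|\le\delta$. The series converges locally uniformly, since the intervals are disjoint and $\sigma(|I|)\le|I|\le1$. Every open interval contains a candidate and so meets a retained interval. Hence $\theta$ is strictly increasing.

*Smoothness.* Let $T_I$ be the term corresponding to $I$. For $1\le i\le k+1$, the derivative $T_I^{(i)}$ vanishes outside $I$ and is bounded by $C|I|^{s-i}$, with $C$ independent of $I$. For $i\le k$, disjointness shows that the sum of these derivatives over all levels $\ge n$ is bounded by $C\ell_n^{s-i}$, which tends to zero. Each level is locally finite, so $\theta\in C^k$. Moreover,

$$|T_I^{(k)}(u)-T_I^{(k)}(u')|\le\min\{2C|I|^\nu,\ C|I|^{\nu-1}|u-u'|\}\le2C|u-u'|^\nu .$$

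At most two intervals of $\mathcal I$ contain $u$ or $u'$. Therefore $\theta\in\mathrm{Lip}(s)$.

*Estimates.* Let $b\in E$ and $t>0$. A retained interval meeting $[b-t,b]$ has length at most $t$ and does not contain $b$, so it lies in $[b-2t,b]$. By convexity, $\sigma(|I|)\le|I|\sigma(t)/t$. Summing over these disjoint intervals, we get

$$\theta(b)-\theta(b-t)\le\tfrac12\sigma(t).\tag{17}$$

Now let $0<t<t_1:=2^{3-n_0}$, and choose $n\ge n_0$ with $2^{2-n}\le t<2^{3-n}$. The interval $[b,b+t/2]$ contains a candidate of level $n$. It therefore meets some $I\in\mathcal I$ with $|I|\ge\ell_n$. Since $b\in E$, we have $|I|\le t/2$ and $I\subset[b,b+t]$. As $\sigma(\ell_n)=\gamma(2^{3-n})\ge\gamma(t)$, it follows that

$$\theta(b+t)-\theta(b)\ge\gamma(t)/4,\qquad\sigma(t)\ge\gamma(t).$$

By monotonicity, with $c=\gamma(t_1/2)/(4\gamma(1))$,

$$\min\{\tfrac12\sigma(t),\ \theta(b+t)-\theta(b)\}\ge c\,\gamma(\min\{1,t\})\qquad(t\ge0).\tag{18}$$

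Finally, let $\eta=\rho-b$, $x\in Y$ and $w=r(x)$. We have $\psi_s(g(x))\ge w^s=\sigma(\kappa(w))$, and $\rho-f(x)\le\kappa(w)$ by (13). Using (17) when $f(x)<\rho$, we obtain

$$\theta(f(x)-\eta)+\psi_s(g(x))-\theta(b)\ge\tfrac12\sigma(\kappa(w))+\big[\theta(b+(f(x)-\rho)_+)-\theta(b)\big].$$

Both summands on the right are nonnegative, and (18) gives (14).

2\. *Increments of $\theta=h(\cdot,0)$.* Let $U_N$ be the set of $b\in[-N,N]$ such that (14) holds with $\eta=\rho-b$ and $c=1/N$. These sets are closed, and $|U_N|>0$ for some integer $N$, which we fix.

The derivatives of $\tilde h(u,\cdot)$ of orders $1,\dots,k$ vanish at zero. Taylor's formula and (10) give a constant $L$ such that

$$\theta(b)-\theta(b-t)\le Lw^s\tag{19}$$

for $b\in U_N$, small $w>0$ and $0\le t\le D(w)$. Note that $D(w)\to0$ by (13). Taking $t=D(w)$ along a sequence with $D(w)/w^s\to\infty$, we get $\theta'=0$ on $U_N$.

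Removing a countable set from $U_N$, we obtain a compact set $U'$ without isolated points. By induction on the order, $\theta',\dots,\theta^{(k)}$ vanish on $U'$. After increasing $L$, Taylor's formula shows that (19) also holds for $b\in U'$ and $0\le t\le w$. By (16), it holds for $0\le t\le c_0\kappa(w)$. Thus there is $t_2\in(0,\min\{1,t_0\}]$ such that

$$\theta(b)-\theta(b-t)\le L\sigma(t/c_0)\qquad(b\in U',\ 0\le t\le t_2).\tag{20}$$

*Counting gaps.* Choose a compact set $K\subset U'$ of diameter at most $t_2$ and measure $\lambda>0$. Call the bounded components of $\mathbb R\setminus K$ gaps. Write their lengths as $c_0\tau_1\ge c_0\tau_2\ge\dots$, adding zeros if there are finitely many, and put $w_i=\kappa^{-1}(\tau_i)$. Then $\sum\tau_i<\infty$. By (20), $\theta$ increases by at most $Lw_i^s$ over the $i$th gap. Since $\theta\in C^1$ and $\theta'=0$ on $K$, its increment between two points of $K$ is the sum of its increments over the intervening gaps.

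Fix $n\ge1$. Choose points $b_0<\dots<b_{2n}$ of $K$ which divide $K$ into parts of measure $\lambda/(2n)$. Then $\lambda/(2n)\le b_j-b_{j-1}\le t_2$. By **(B)**, there is a feasible $x$ with $f(x)=\rho+b_j-b_{j-1}$. Applying (14) to it, with $\eta=\rho-b_{j-1}$, gives

$$\theta(b_j)-\theta(b_{j-1})\ge N^{-1}\gamma(\lambda/(2n)).$$

At least $n$ of the $2n$ intervals $[b_{j-1},b_j]$ contain none of the first $n$ gaps. Summing over them, and then grouping the indices into blocks $2^jn<i\le2^{j+1}n$, we find

$$\gamma\Big(\frac\lambda{2n}\Big)\le\frac{NL}{n}\sum_{i>n}w_i^s\le NL\sum_{j\ge0}2^jw_{2^jn}^s .$$

*Summation.* Put $A=\max\{1,(NL)^{1/s}\}$. The functions $w\mapsto w^{1/s}$ and $\kappa$ are continuous and subadditive, and $\kappa(aw)\le a\kappa(w)$ for $a\ge1$. Hence

$$G\Big(\frac\lambda{2n}\Big)\le A\sum_{j\ge0}2^{j/s}\tau_{2^jn}.$$

Since $(\tau_i)$ is nonincreasing, $\sum_{n\ge1}\tau_{2^jn}\le2^{-j}\sum_i\tau_i$. Splitting the integral at the points $\lambda/(2n)$ and using $s>1$, we conclude that

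$$\int_0^{\lambda/2}\frac{G(t)}{t^2}\,dt\le\frac2\lambda\sum_{n\ge1}G\Big(\frac\lambda{2n}\Big)\le\frac{2A}\lambda\Big(\sum_i\tau_i\Big)\sum_{j\ge0}2^{j(1/s-1)}<+\infty .$$

This proves (15). $\square$

Sums over gaps are a standard tool in the study of critical values of smooth functions; see Bates and Norton [1]. For a linear $\kappa$, the last summation is Stechkin's inequality for monotone sequences; see [12].

We give three examples.

**Example 5.1.** For two important classes there is a function $\kappa$ satisfying both (13) and the first condition of (16).

If $Y$, $f$ and all $g^i$ are convex and $D(w)\to0$ as $w\downarrow0$, then $D$ is finite and concave. One can take $\kappa(w)=w+D(w)$.

For the problems of Theorem 4.1, $D$ is bounded and definable, and tends to zero at zero. If $D(w)=O(w)$, take $\kappa(w)=Cw$ with $C$ large. Otherwise $D$ is not convex near zero, so it is concave on some $[0,w_1]$. Then take $\kappa(w)=D(\min\{w,w_1\})+Cw$.

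In both classes the second condition of (16) fails only if $D(w)\le C'w^s$ for all $w$. In that case the ordinary smooth penalty $f+c\psi_s(g)$ is exact for $c>C'$. For all other problems of these classes having property **(B)**, the test (15) is necessary and sufficient.

**Example 5.2.** Assume **(B)**. Let $f$ be bounded below on $Y$, and let $D(w)$ lie between positive multiples of $w^\alpha$ for small $w$, where $0<\alpha\le1$. Take $\kappa(w)=C(w^\alpha+w)$. An exterior separation function of class $\mathrm{Lip}(s)$ with growth $t^q$ on a set of positive measure exists if and only if $q>s/\alpha$.

**Example 5.3.** In Example 5.2 let $\alpha=1$ and $s=2$. If $\rho$ is known, the function $(f-\rho)_+^2+\psi_2(g)$ of Morrison's type has growth $t^2$. By Theorem 5.1, no exterior separation function with locally Lipschitz gradient gives this growth on a set of parameters of positive measure. The growth

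$$\gamma(t)=\frac{t^2}{(1+|\ln t|)^{\beta}},\qquad\beta\ge0,$$

is attainable on such a set if and only if $\beta>2$. In that case it is attained by $\theta(f-\eta)+\psi_2(g)$, with $\theta$ independent of $\rho$.

**Remark 5.1.** For smooth data and $\psi=\psi_s$ or $\psi_\infty$, every feasible point with $f(x)-\eta\in E$ is a stationary point of the functions constructed here. Exactness therefore concerns global minimizers, and in Theorem 4.1 also nearly feasible local minimizers. It does not extend to stationary points.
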